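\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Multi-message Authentication over Wiretap Channels with Zero Secrecy Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known one-way protocols that reuse an authentication key over a wiretap channel hide the key with a secure channel code, and so need positive secrecy capacity. We show that this is unnecessary if the parties keep state between messages. Consider a finite wiretap channel with independent noise at its two outputs, no feedback, and an unbounded adversary who may alter messages and replace whole tags noiselessly. We prove that a finite key can authenticate an infinite stream, with arbitrarily small total failure probability, if and only if the main channel is not a degraded version of the adversary's channel. We also find the optimal key length. Suppose that $T\le 2^\lambda$ one-bit messages are sent with failure probability $2^{-\lambda}$, and that the receiver must recover from $D-1<T$ consecutive losses. The key length is $\Theta(\lambda)$ if the secrecy capacity is positive, $\Theta(T\lambda)$ if the main channel is degraded, and $\Theta(D\lambda)$ in all other cases. For fixed $D$ the protocol runs in polynomial time, has unbounded authentication rate, and withstands a small linear number of splices in each tag. It extends to adversaries whose own transmissions are noisy. In particular, on Gaussian channels where injected tags suffer the same noise as genuine ones, any positive independent noise in the adversary's observation suffices.
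\end{abstract}

\section{Introduction}
\emph{Confidentiality} and \emph{authentication} are both expensive when the adversary has unlimited computing power. On a noiseless channel, each consumes secret key for as long as messages are sent. Physical (PHY) layer security tries to pay this cost with channel noise.

For authentication, the noiseless model is due to Simmons \cite{Simmons}. Alice and Bob share a key, and Oscar tries to make Bob accept a message that Alice did not send. Authenticating $T$ messages with forgery probability $2^{-\lambda}$ then takes $\Omega(T\lambda)$ key bits \cite{Maurer00}. Lai, El Gamal and Poor \cite{Lai} showed that the factor $T$ can disappear on a wiretap channel $(W_1,W_2)$, where Bob listens through $W_1$ and Oscar through $W_2$. Chen \emph{et al.} \cite{Chen17} gave a general framework that turns a strongly secure channel code into a protocol for polynomially many messages, with an authentication rate that tends to infinity.

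These protocols need the secrecy capacity $C_s$ to be positive. This leaves a basic question: \emph{on which channels can one key authenticate arbitrarily many messages?} One might expect the answer to be $C_s>0$. When $C_s=0$, each tag tells Oscar at least as much about the key as it would tell a listener in Bob's position, and one-way communication cannot produce a fresh key \cite{CK,AC}.

In this paper we show that, for independent noise, the answer is a strictly weaker condition. It is necessary and sufficient that $W_1$ is not a degraded version of $W_2$. Our protocol uses the key only to get started, and the parties never agree on another. Bob stores the last noisy word that he accepted, without decoding it, and tests the next word against it. Oscar may know more than Bob about what Alice sent, by every mutual information comparison, and still be unable to pass this test.

The contributions are as follows. The positive results assume independent noise at Bob and Oscar, common slot numbers, and parties that keep private state. Oscar may alter messages, replace whole tags, and splice tags at a limited number of places.
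\begin{itemize}
\item We construct a one-way protocol for every finite non-degraded wiretap channel (Theorem~\ref{th:main}). A key of $O(\log(1/\varepsilon))$ bits protects an infinite stream with total failure probability $\varepsilon$. With tags of fixed length $n$, the protocol authenticates $2^{\Omega(n)}$ messages of $\Omega(n\log n)$ bits each (Corollary~\ref{cor:eff}).
\item We determine the optimal key length up to a constant factor for all finite channels, when Oscar injects whole tags noiselessly (Theorem~\ref{th:key}). There are three regimes. In the new one, the key length is proportional to the longest outage that Bob must survive, and the factor $T$ is absent.
\item We allow Oscar's transmissions to pass through a third channel $W_3$, and obtain exact thresholds for binary symmetric and Gaussian channels (Section~\ref{sec:examples}). For Gaussian noise with variances $\sigma_1^2,\sigma_2^2>0$ and $\sigma_3^2\ge0$, a key can be reused indefinitely if and only if $\sigma_2^2+\sigma_3^2>\sigma_1^2$.
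\end{itemize}

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:prelim} collects tools, and Section~\ref{sec:model} defines the model. The protocol is built in Section~\ref{sec:protocol} and proved secure in Section~\ref{sec:security}. Section~\ref{sec:key} contains the lower bounds and the efficiency analysis. Section~\ref{sec:examples} treats binary and Gaussian channels, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
\subsection{PHY-Layer Secure Transmission}
Wyner \cite{Wyner} introduced the wiretap channel. Csisz\'ar and K\"orner \cite{CK} showed that $C_s=0$ exactly when $W_2$ is less noisy than $W_1$. Public messages from Alice to Bob do not change this for key agreement \cite{AC}. Authenticated messages from Bob to Alice can change it \cite{Maurer93}, but our model has no such feedback. Ishai, Korb, Lou and Sahai \cite{IKLS} obtained one-way secure transmission on all non-degraded channels, against computationally bounded adversaries and under an obfuscation assumption. We reach the same boundary for authentication with no computational assumption.

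\subsection{PHY-Layer Message Authentication}
The closest works are \cite{Lai,CJQ,Chen17}, which reuse a key when $C_s>0$. Graves \emph{et al.} \cite{Graves} characterized a trade-off between message rate, typical forgery exponent and key consumption, using codes for broadcast channels with confidential messages. Keyless protocols \cite{Jiang,TuLai,Ostrev,AWGN} exploit limits on what Oscar can make Bob receive. They cannot work if Oscar can suppress Alice and transmit over a channel equal to hers, since he could then run her algorithm himself.

Maurer and Wolf \cite{MW} showed that correlated observations can replace an authentication key when the adversary cannot simulate them. Their observations come from a trusted source. We use the same principle, but our observations arrive over the channel under attack, so they must themselves be authenticated.

Several of our tools are borrowed. Letting each packet vouch for later ones, with several links to survive losses, is standard in computational stream authentication \cite{GR,GM}. The decay of statistical distance under parity sharing is the XOR lemma of \cite{SV}. Majority votes on an expander are a familiar way to keep errors from accumulating \cite{SS}. The permutation code comes from \cite{GW,GHK}. What is new is a test by which one noisy, undecoded block certifies another, and its use to sustain authentication when $C_s=0$.

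\section{Preliminaries}\label{sec:prelim}
\textbf{Notations:} Logarithms are to base $2$, and $\mathbb Z_N=\{0,\dots,N-1\}$. Total variation distance is half the $L^1$ distance. The channel $WV$ applies $W$ and then $V$, and $W^n$ is the memoryless extension of $W$. Alphabets are finite except in Section~\ref{sec:gauss}. Implied constants depend only on the channels.

\subsection{Comparison of Channels}
Let $W_1:\mathcal X\to\mathcal Y$, $W_2:\mathcal X\to\mathcal Z$ and $W_3:\mathcal S\to\mathcal Y$ be the channels from Alice to Bob, from Alice to Oscar, and from Oscar to Bob. \emph{Noiseless injection} means that $W_3$ is the identity, as in \cite{Lai,Chen17}.

The channel $W_1$ is \emph{degraded} if $W_1=W_2R$ for some channel $R$. It is \emph{simulable} if $W_1=W_2RW_3$ for some $R$. The two notions coincide for noiseless injection. By \cite{CK}, $C_s=0$ if and only if
\begin{equation}\label{eq:ln}
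I(U;Y)\le I(U;Z)\quad\text{whenever } U\to X\to(Y,Z).
\end{equation}
Degradedness implies \eqref{eq:ln}, and the converse is false. Our protocol needs two conditions.
\begin{itemize}
\item[(C1)] There are inputs $x_+,x_-$ with $W_1(\cdot|x_+)\ne W_1(\cdot|x_-)$ such that $W_2(\cdot|x_+)$ and $W_2(\cdot|x_-)$ have total variation distance $\delta<1$.
\item[(C2)] There are a finite $\mathcal X_0\subseteq\mathcal X$ and a bounded function $g$ on $\mathcal X_0\times\mathcal Y$ such that
\[\E\, g(X,Y)>\sup_R\E\, g(X,Y_R).\]
Here $X$ is uniform on $\mathcal X_0$, and $Y$ and $Y_R$ are its outputs under $W_1$ and $W_2RW_3$.
\end{itemize}

\begin{lemma}\label{lem:sep}
If $W_1$ is not simulable, then (C2) holds. If $W_1$ is not degraded, then (C1) holds.
\end{lemma}
\begin{IEEEproof}
The matrices $W_2RW_3$ form a compact convex set. A linear functional that strictly separates $W_1$ from this set gives $g$, with $\mathcal X_0=\mathcal X$. If (C1) fails, then all inputs that can produce a given $z$ have the same row in $W_1$. Taking this row as $R(\cdot|z)$ gives $W_1=W_2R$.
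\end{IEEEproof}

\subsection{Two Families of Permutations}
Throughout, $d=200$ and $\theta=1/40$. We make no attempt to optimize constants. The first lemma is a standard expansion estimate.

\begin{lemma}\label{lem:exp}
For every $N$ there are permutations $\pi_1,\dots,\pi_d$ of $\mathbb Z_N$ with the following property. For each $\Lambda\subseteq\mathbb Z_N$ with $|\Lambda|\le N/8$, at most $\theta N$ points $v$ satisfy $\pi_j^{-1}(v)\in\Lambda$ for at least $d/2$ values of $j$.
\end{lemma}
\begin{IEEEproof}
Choose the permutations independently and uniformly. Fix $\Lambda$ and a set of $r>\theta N$ points. Any $k$ specified pairs $(j,v)$ all satisfy $\pi_j^{-1}(v)\in\Lambda$ with probability at most $8^{-k}$. So the probability that all $r$ points have the stated property is at most $2^{dr}8^{-dr/2}\le2^{-5N/2}$. There are at most $4^N$ choices of the two sets.
\end{IEEEproof}

The second lemma is a case of the construction in \cite{GW,GHK}. We include its short proof.

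\begin{lemma}\label{lem:perm}
Let $N=16^L$ with $L\ge1$. There is a family $\{\rho_m\}_{m\in\mathcal M}$ of permutations of $\mathbb Z_N$, with $\log|\mathcal M|=\Omega(N\log N)$, in which any two members agree on at most $N/8$ points.
\end{lemma}
\begin{IEEEproof}
Identify $\mathbb Z_N$ with $\mathbb F_{16}^L$. Since $7/8<15/16$, the Gilbert--Varshamov bound gives a linear code over $\mathbb F_{16}$ of length $N/16$, dimension $\Omega(N)$ and relative distance at least $7/8$. Index its coordinates by $\mathbb F_{16}^{L-1}$. A message is a list of $L$ codewords. The permutation $\rho_m$ acts in $L$ stages. Stage $k$ adds to the $k$th digit the symbol of the $k$th codeword indexed by the other current digits. Each stage is a bijection.

Suppose that two messages first differ in codeword $k$. Their first $k-1$ stages coincide, so stage $k$ gives different $k$th digits to at least $7N/8$ points. Later stages leave that digit unchanged.
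\end{IEEEproof}

\section{System Model}\label{sec:model}
\subsection{Authentication Model}
All channels are memoryless, and the outputs of $W_1$ and $W_2$ are \emph{conditionally independent given the input}. Alice also has a noiseless public channel to Bob, which Oscar controls. Bob sends nothing.

Alice and Bob share a finite key $K$. Each has private randomness, may keep private state, and knows the current slot number $t=1,2,\dots$. In slot $t$, Alice is given a message $m_t\in\mathcal M_t$, where $|\mathcal M_t|\ge2$. She sends a string $C_t$ on the public channel and a \emph{tag} $\vec X_t\in\mathcal X^{n_t}$ on the wiretap channel. The outputs are $\vec Y_t$ and $\vec Z_t$. A \emph{packet} is a string together with a word in $\mathcal Y^{n_t}$. Given a packet, Bob rejects it or accepts some message. After accepting, he ignores the rest of the slot.

\subsection{Adversary Model}
Oscar is computationally unbounded. He chooses the messages adaptively, observes $(C_t,\vec Z_t)$, and learns each of Bob's decisions. In slot $t$ he presents at most $Q_t$ packets to Bob, and possibly none.

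For each packet he chooses the string, a set $F$ of tag positions, and an input to $W_3$ at each position of $F$. Bob receives the resulting outputs on $F$ and the symbols of $\vec Y_t$ elsewhere. Oscar may also act before Alice transmits, in which case $F$ contains every position. A packet is \emph{untouched} if its string is $C_t$ and $F=\emptyset$. A \emph{cut} is a pair of adjacent positions of which exactly one is in $F$.

The \emph{standard adversary} has $Q_t=1$ and makes no cuts. He can impersonate Alice, change the message while leaving the tag alone, or replace both. These are the three attacks analyzed in \cite{Chen17}. Our lower bounds use only the standard adversary.

\subsection{Security Definition}
A receiver with state may fall behind when packets are lost. We therefore make recovery from losses part of the definition.

\begin{definition}\label{def:sec}
A protocol with \emph{window} $D\ge1$ \emph{fails} in slot $t$ if one of the following occurs.
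\begin{itemize}
\item[1.] \textbf{Forgery.} Bob accepts a message that Alice has not sent in slot $t$.
\item[2.] \textbf{False rejection.} Bob rejects an untouched packet, although he last accepted in a slot $u$ with $t-D\le u<t$. Slot $0$ counts as accepted.
\end{itemize}
The channels allow \emph{unlimited key reuse} if, for every $\varepsilon>0$, some protocol with window $1$ has probability at most $\varepsilon$ of ever failing against any standard adversary.
\end{definition}

Window $1$ includes the usual requirement that Bob accepts every message when Oscar is absent. Window $D$ adds recovery from $D-1$ consecutive lost slots. As in \cite{Chen17}, the \emph{authentication rate} is $n_t^{-1}\log|\mathcal M_t|$.

\section{Authentication of Multiple Messages}\label{sec:protocol}
We first show how one genuine noisy block can certify another. We then assemble many such pairs into a protocol.

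\subsection{Links}
A \emph{link} consists of an \emph{anchor} $A$, uniform on a finite subset of $\mathcal X^a$, and a \emph{response} $B\in\mathcal X^b$, which is a function of $A$. Write $Y^A,Y^B$ and $Z^A,Z^B$ for their channel outputs.

Call a distribution on $\mathcal Y^b$ a \emph{substitute} if it equals $W_3^b(\cdot|\vec s)$ for some $\vec s$, or $W_1^b(\cdot|\vec x)$ for some $\vec x$ in the support of $B$. The first kind describes a block written by Oscar. The second describes the response of another link.

\begin{proposition}\label{prop:link}
Assume (C1) and (C2). For every $\eta>0$ there are a link, a test $\tau:\mathcal Y^a\times\mathcal Y^b\to\{0,1\}$ and a function $\omega\ge0$ such that
\begin{equation}\label{eq:L1}
\Pr[\tau(Y^A,Y^B)=0]\le\eta,\qquad \E\,\omega(Z^A,Z^B)\le\eta,
\end{equation}
and, for $Y'$ drawn independently from any substitute,
\begin{equation}\label{eq:L2}
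\Pr[\tau(Y^A,Y')=1\mid Z^A,Z^B]\le\omega(Z^A,Z^B).
\end{equation}
\end{proposition}

Bob would like to evaluate the score $g$ of (C2), but he does not know its first argument. The anchor gives him an unbiased estimate of the score while telling Oscar almost nothing about that argument. The estimate has a large variance, which Bob overcomes by averaging. Oscar gains nothing from averaging, because he has to produce each symbol separately.

\begin{IEEEproof}
Let $V$ be any channel with output alphabet $\mathcal Y$, and suppose that $(\mathcal X_0,g)$ satisfies (C2) with $V$ in place of $W_3$. Steps 1--4 construct a link that is sound against outputs of $V$. Rescale $g$ to take values in $[0,1]$. Let $\mu$ and $\mu-4\gamma$ be the two sides of (C2), so that $\gamma>0$.

\emph{Step 1: sharing one symbol.} Label the elements $x\in\mathcal X_0$ by distinct vectors $(\beta_1(x),\dots,\beta_\kappa(x))\in\{\pm1\}^\kappa$. Choose $\ell\ge1$ with $\kappa\delta^\ell\le\gamma$. Let $B$ be uniform on $\mathcal X_0$. Independently for each $k\le\kappa$, draw $\ell$ signs uniformly subject to having product $\beta_k(B)$. The anchor lists these $\kappa\ell$ signs, with $\pm1$ sent as $x_\pm$. It is uniform on its support and determines $B$.

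\emph{Step 2: the anchor hardly helps Oscar.} Write $W_2(\cdot|x_\pm)=P\pm\Delta$, so that $\|\Delta\|_1=\delta$. Given $B=x$, Oscar's observation of the $k$th group has law
\[P^{\otimes\ell}+\beta_k(x)\Delta^{\otimes\ell}.\]
Indeed, the product of any nonempty proper subset of the signs has mean zero. Hence $(B,Z^B,Z^A)$ is within total variation $\kappa\delta^\ell/2$ of a triple in which $Z^A$ is independent of $(B,Z^B)$. Define
\[w(Z^A,Z^B)=\sup_s\E[g(B,Y_s)\mid Z^A,Z^B],\]
where $Y_s\sim V(\cdot|s)$ is independent of the link. Then $\E w$ is the best expected score of a rule that chooses $s$ from $(Z^A,Z^B)$. With an independent $Z^A$, no rule scores more than $\mu-4\gamma$. Since $0\le g\le1$,
\begin{equation}\label{eq:w}
\E w\le\mu-3\gamma.
\end{equation}

\emph{Step 3: Bob's estimate.} By (C1), some event has different probabilities under $W_1(\cdot|x_+)$ and $W_1(\cdot|x_-)$. An affine function $\varphi$ of its indicator therefore satisfies $\E[\varphi(Y)\mid X=x_\pm]=\pm1$. Put
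\begin{align*}
\Phi_x(Y^A)&=\prod_{k=1}^\kappa\frac{1+\beta_k(x)\prod_{i=1}^\ell\varphi(Y^A_{k,i})}{2},\\
\Gamma(Y^A,y)&=\sum_{x\in\mathcal X_0}\Phi_x(Y^A)\,g(x,y).
\end{align*}
Then $|\Gamma|\le G$ for a constant $G$. Given $A$, the symbols of $Y^A$ are independent of one another and of $(Y^B,Z^A,Z^B)$. Thus
\[\E[\Phi_x(Y^A)\mid A,Y^B,Z^A,Z^B]=\mathbf 1\{B=x\}.\]
It follows that, for every $s$,
\begin{equation}\label{eq:means}
\E\,\Gamma(Y^A,Y^B)=\mu,\quad \E[\Gamma(Y^A,Y_s)\mid Z^A,Z^B]\le w.
\end{equation}

\emph{Step 4: repetition.} Concatenate $r$ independent copies. Let the test pass if the average of the $r$ values of $\Gamma$ is at least $\mu-\gamma$. Put $\zeta=\exp(-r\gamma^2/(2G^2))$. By \eqref{eq:means} and Hoeffding's inequality, the genuine outputs fail with probability at most $\zeta$.

Let $\bar w$ be the average of the $r$ values of $w$, and set
\[\omega=\mathbf 1\{\bar w>\mu-2\gamma\}+\zeta.\]
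By \eqref{eq:w}, $\E\,\omega\le e^{-2r\gamma^2}+\zeta$. Now fix all of Oscar's observations and any input word for $V^r$. The $r$ values of $\Gamma$ are conditionally independent, and their average mean is at most $\bar w$. By Hoeffding's inequality again, the test passes with probability at most $\omega$. Choose $r$ so that $e^{-2r\gamma^2}+\zeta\le\eta/2$.

\emph{Step 5: both kinds of substitute.} Apply Steps 1--4 with $V=W_3$. Apply them again with $V$ equal to $W_1$ restricted to $\{x_+,x_-\}$, with $\mathcal X_0=\{x_+,x_-\}$ and $g(x_\pm,y)=\pm\varphi(y)$. This is allowed because the genuine score is $1$, while any score obtained through $W_2$ and this $V$ is at most $\delta$. Concatenate the two links, drawn independently. Require both tests to pass, and add the two functions $\omega$. The first test gives \eqref{eq:L2} for substitutes of the first kind. The second gives it for the second kind, since that part of every response uses only $x_+$ and $x_-$.
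\end{IEEEproof}

\subsection{Authentication Framework}\label{sec:frame}
Fix a link as in Proposition~\ref{prop:link} with $\eta=2^{-(d+2)/\theta}$. Its length depends only on the channels, and for every $N$,
\begin{equation}\label{eq:eta}
2^{(d+1)N}\eta^{\theta N}=2^{-N}.
\end{equation}
The parameters are a window $D$ and powers of sixteen $16\le N_1\le N_2\le\cdots$. Put $N_0=1$. In slot $t$ we use the message set and the permutations $\pi_1,\dots,\pi_d,\rho_m$ given by Lemmas~\ref{lem:exp} and~\ref{lem:perm} for $N=N_t$. All of these are public.

For each pair of slots $u\ge0$ and $t\in\{u+1,\dots,u+D\}$ there are $(d+1)N_t$ links \emph{from $u$ to $t$}. They are indexed by $(j,i)\in\{0,\dots,d\}\times\mathbb Z_{N_t}$. All links are independent.

\textbf{Sending.} Alice's public string is $m_t$. Her tag is divided into $N_t$ consecutive intervals, called \emph{cells}. The link $(j,i)$ from $u$ to $t$ is transmitted as follows.
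\begin{itemize}
\item Its anchor is placed in cell $i\bmod N_u$ of tag $u$.
\item Its response is placed in tag $t$, in cell $\pi_j(i)$ if $j\ge1$ and in cell $\rho_{m_t}(i)$ if $j=0$.
\end{itemize}
Each cell of tag $t$ thus holds exactly one response for each pair $(u,j)$. It occupies a fixed place, called \emph{block} $(u,j)$ of the cell. Anchors also have fixed places. The message affects only the order of the responses with $j=0$. Alice draws each link when she sends its anchor and remembers its response.

\textbf{Key.} Tag $0$ is not transmitted. It is the key. Bob passes it through a private simulation of $W_1$ and stores the result as the word accepted in slot $0$.

\textbf{Verifying.} Bob holds the word that he last accepted and its slot number $u$. Suppose that he receives a packet with string $m'$ in slot $t$. He rejects if $t-u>D$ or $m'\notin\mathcal M_t$. Otherwise he proceeds as follows.
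\begin{itemize}
\item[1.] For each link $(j,i)$ from $u$ to $t$, he applies $\tau$ to the stored symbols at the place of its anchor and to block $(u,j)$ of one cell of the new word. This cell is $\pi_j(i)$ if $j\ge1$ and $\rho_{m'}(i)$ if $j=0$.
\item[2.] He calls cell $v$ \emph{endorsed} if more than $d/2$ of the links $(j,\pi_j^{-1}(v))$, $1\le j\le d$, pass.
\item[3.] He accepts $m'$ if at most $2\theta N_t$ cells are not endorsed and at most $6\theta N_t$ links with $j=0$ fail. He then replaces his stored word by the new one.
\end{itemize}

\section{Security Analysis}\label{sec:security}
\subsection{Security Theorem}
\begin{theorem}\label{th:main}
Assume independent noise, (C1) and (C2). The protocol of Section~\ref{sec:frame}, with window $D$, has a uniform key of $O(DN_D)$ bits, tags of length $n_t=O(DN_{t+D})$, and messages of $\Omega(N_t\log N_t)$ bits. Suppose that in each slot $t$ Oscar presents at most $Q_t$ packets, each with at most $N_t/40$ cuts. Then for every $T\le\infty$, the probability of a failure in the first $T$ slots is at most
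\begin{equation}\label{eq:main}
\sum_{t=1}^{T}D(Q_t+1)2^{-N_t}.
\end{equation}
\end{theorem}

By Lemma~\ref{lem:sep}, the theorem applies to every non-degraded channel with noiseless injection. Its proof, including Proposition~\ref{prop:link}, also holds for real-valued alphabets, since Alice uses only the finitely many inputs named in (C1) and (C2).

\subsection{Proof of Theorem~\ref{th:main}}
Oscar can overwrite a few cells without being noticed, and the anchors in those cells are then unreliable. The main task is to show that this damage cannot grow from slot to slot.

We attach the four channel outputs to each link in advance. The resulting tuples are independent, and tags and their outputs are arrangements of their entries. Call a cell of a packet \emph{clean} if it is disjoint from $F$, \emph{forged} if it is contained in $F$, and \emph{mixed} otherwise. Every mixed cell contains a cut, so there are at most $\theta N_t$ of them. The word of slot $0$ is clean.

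The $q$th \emph{candidate} of slot $t$ is the packet that Oscar would present after $q-1$ rejections in that slot. Every packet that Bob examines is a candidate.

Suppose that Bob last accepted in slot $u\ge t-D$. A candidate \emph{exposes} a set $J$ of links from $u$ to $t$ if each link in $J$ has both of the following properties.
\begin{itemize}
\item Its anchor lies in a clean cell of the stored word.
\item The block against which it is tested lies in a forged cell, or is the unaltered output of the response of a link outside $J$.
\end{itemize}

\begin{lemma}\label{lem:exposed}
Fix $t$ and $q$. With probability at least $1-D2^{-N_t}$, the $q$th candidate of slot $t$ exposes no set of more than $\theta N_t$ links that all pass.
\end{lemma}
\begin{IEEEproof}
Fix $u$ and a set $J$ of links from $u$ to $t$. Condition on the following:
\begin{itemize}
\item Oscar's randomness, and $(Z^A,Z^B)$ for every link;
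\item all variables of the links that end before slot $t$, and the noise of $W_3$ before slot $t$;
\item the inputs $(A,B)$ of the links from $u$ to $t$ outside $J$.
\end{itemize}
In any slot, Bob's decision reads only places that belong to links ending in that slot. So the conditioning determines all his decisions before slot $t$. Hence it determines his last accepted slot, the clean cells of his stored word, and all of Oscar's choices up to and including the $q$th candidate. In particular, it determines whether the last accepted slot is $u$ and $J$ is exposed.

Suppose that this is so. The outputs $Y^A_e$, $e\in J$, are conditionally independent, and each has its law given $(Z^A_e,Z^B_e)$. They are tested against distinct blocks. Each such block is either a fresh output of $W_3^b$ on a determined input, or $Y^B_{e'}$ for some $e'\notin J$. In the second case its conditional law is $W_1^b(\cdot|B_{e'})$, because the noise is independent. These blocks are therefore drawn from substitutes, independently of one another and of the $Y^A_e$.

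By \eqref{eq:L2}, all links of $J$ pass with conditional probability at most $\prod_{e\in J}\omega(Z^A_e,Z^B_e)$. By \eqref{eq:L1}, this product has expectation at most $\eta^{|J|}$. Sum over at most $D$ values of $u$ and at most $2^{(d+1)N_t}$ sets $J$, and use \eqref{eq:eta}.
\end{IEEEproof}

Call a link \emph{defective} if $\tau(Y^A,Y^B)=0$.

\begin{lemma}\label{lem:defect}
Fix $t$. With probability at least $1-D2^{-N_t}$, for every $u$ at most $\theta N_t$ links from $u$ to $t$ are defective.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:L1}, all links of a fixed set $J$ are defective with probability at most $\eta^{|J|}$. Take the same union bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
The three length bounds follow from the construction. Except with probability \eqref{eq:main}, the conclusions of Lemmas~\ref{lem:exposed} and~\ref{lem:defect} hold for all $t\le T$ and $q\le Q_t$. Assume that they do. We prove by induction that no failure occurs and that \emph{at least $7/8$ of the cells of every accepted word are clean}.

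Consider slot $t$, with last accepted slot $u$. If $t-u>D$, Bob rejects everything and there is nothing to prove. Otherwise write $N=N_t$, and let $\Lambda$ be the set of $i\in\mathbb Z_N$ for which cell $i\bmod N_u$ of the stored word is not clean. Since $N_u$ divides $N$, the induction hypothesis gives $|\Lambda|\le N/8=5\theta N$.

Call cell $v$ \emph{weak} if $\pi_j^{-1}(v)\in\Lambda$ for at least $d/2$ values of $j\ge1$. By Lemma~\ref{lem:exp}, at most $\theta N$ cells are weak.

\emph{An untouched packet is accepted.} A cell that is not weak and holds no response of a defective link is endorsed. So at most $2\theta N$ cells are not endorsed. A link $(0,i)$ fails only if $i\in\Lambda$ or it is defective. So at most $6\theta N$ such links fail.

\emph{An accepted word is mostly clean.} Suppose that more than $5\theta N$ of its cells are not clean. Then more than $4\theta N$ are forged. Discard those that are weak or not endorsed. More than $\theta N$ forged cells remain. For each of them, more than half of its $d$ links pass and fewer than half have $i\in\Lambda$. So one of them passes and has a clean anchor. These links form an exposed set, contrary to Lemma~\ref{lem:exposed}. In particular, Bob accepts no wholly injected word, and hence nothing before Alice transmits.

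\emph{An accepted message is Alice's.} Suppose that Bob accepts $m'\ne m_t$. Remove from $\mathbb Z_N$ every index $i$ for which
\begin{itemize}
\item $i\in\Lambda$ (at most $5\theta N$ indices),
\item $\rho_{m'}(i)=\rho_{m_t}(i)$ (at most $5\theta N$),
\item cell $\rho_{m'}(i)$ is mixed (at most $\theta N$), or
\item link $(0,i)$ fails (at most $6\theta N$).
\end{itemize}
At least $23\theta N$ indices remain. Let $\psi(i)=\rho_{m_t}^{-1}(\rho_{m'}(i))$. For each remaining $i$, link $(0,i)$ passes against a block of a forged cell or against the unaltered response of link $(0,\psi(i))$, where $\psi(i)\ne i$.

Color the nontrivial cycles of $\psi$ with three colors so that $i$ and $\psi(i)$ always differ. Some color contains more than $\theta N$ of the remaining indices. The corresponding links form an exposed set and all pass. This again contradicts Lemma~\ref{lem:exposed}, and the induction is complete.
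\end{IEEEproof}

The proof gives Oscar his observations of all links in advance. Security therefore does not depend on his having to deliver one tag before he sees the next.

\section{Optimal Key Length and Efficiency}\label{sec:key}
\subsection{Lower Bounds}
We adapt the hypothesis testing argument of Maurer \cite{Maurer00}. For $0<\varepsilon<1/2$, put
\[\iota(\varepsilon)=(1-2\varepsilon)\log\frac{1-\varepsilon}{\varepsilon}.\]
Note that $\iota(2^{-\lambda})\ge\lambda/3$ for $\lambda\ge2$.

\begin{lemma}\label{lem:test}
Let $(\Sigma,O,E)$ be jointly distributed. Let $E'$ be drawn from $P_{E|O}$, independently of $\Sigma$ given $O$. If a randomized test accepts $(\Sigma,O,E)$ with probability at least $1-\varepsilon$ and $(\Sigma,O,E')$ with probability at most $\varepsilon$, then $I(\Sigma;E|O)\ge\iota(\varepsilon)$.
\end{lemma}
\begin{IEEEproof}
The relative entropy between the laws of the two triples is $I(\Sigma;E|O)$. By data processing, it is at least the relative entropy between Bernoulli laws with means $1-\varepsilon$ and $\varepsilon$.
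\end{IEEEproof}

\begin{theorem}\label{th:conv}
Consider any protocol with window $D\le T$ that fails in the first $T$ slots with probability at most $\varepsilon<1/2$ against every standard adversary.
\begin{itemize}
\item[(a)] If $W_1$ is simulable, then $H(K)\ge T\iota(\varepsilon)$.
\item[(b)] If $C_s=0$ and injection is noiseless, then $H(K)\ge D\iota(\varepsilon)$. The same bound holds for the entropy of Bob's state after any $u\le T-D$ undisturbed slots.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Fix messages $m_1,\dots,m_T$.

(a) Let $W_1=W_2RW_3$. Oscar can \emph{relay} a packet: he keeps $C_t$, applies $R$ to $\vec Z_t$ to get $\vec S_t$, and overwrites the whole tag with $\vec S_t$. If he relays every packet, then the key and Bob's observations have the same joint law as in an undisturbed run. So Bob accepts $m_t$ with probability at least $1-\varepsilon$.

Put $E_t=(C_t,\vec S_t)$ and $O_t=(E_1,\dots,E_{t-1})$. Bob's decision in slot $t$ is a randomized function of $(K,O_t,E_t)$. Oscar may instead relay $t-1$ packets and then, before Alice transmits, inject a sample from $P_{E_t|O_t}$. Acceptance is now a forgery. Lemma~\ref{lem:test} gives $I(K;E_t|O_t)\ge\iota(\varepsilon)$. These $T$ terms sum to at most $H(K)$.

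(b) Let $\Sigma$ be Bob's state after $u$ undisturbed slots, with $\Sigma=K$ if $u=0$. Fix $t\in\{u+1,\dots,u+D\}$, and let $O_t$ list $(C_i,\vec Z_i)$ for $u<i<t$. Oscar blocks these slots. If he then lets $(C_t,\vec Y_t)$ through, Bob accepts with probability at least $1-\varepsilon$. If he injects a sample from its law given $O_t$ before Alice transmits, Bob accepts with probability at most $\varepsilon$. Hence
\[\iota(\varepsilon)\le I(\Sigma;C_t,\vec Y_t|O_t)\le I(\Sigma;C_t,\vec Z_t|O_t).\]
For the second inequality, replace the coordinates of $\vec Y_t$ by those of $\vec Z_t$ one at a time. At each step apply \eqref{eq:ln}, conditioned on $O_t$, $C_t$ and the other output coordinates. By the chain rule, the $D$ right-hand sides sum to at most $H(\Sigma)$.
\end{IEEEproof}

\subsection{The Three Regimes}
Let $k^*(T,D,\lambda)$ be the infimum of $H(K)$ over protocols with one-bit messages, window $D$ and tags of any length, that fail in $T$ slots with probability at most $2^{-\lambda}$ against every standard adversary.

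\begin{theorem}\label{th:key}
Consider a finite wiretap channel with independent noise and noiseless injection. For $\lambda\ge2$ and $1\le D\le T\le2^\lambda$,
\[
k^*(T,D,\lambda)=
\begin{cases}
\Theta(\lambda),& C_s>0,\\
\Theta(D\lambda),& C_s=0,\ W_1\text{ not degraded},\\
\Theta(T\lambda),& W_1\text{ degraded}.
\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{th:conv} gives the last two lower bounds. The first follows from Lemma~\ref{lem:test}, applied to impersonation in slot $1$ with $\Sigma=K$, $E=(C_1,\vec Y_1)$ and constant $O$.

For the middle upper bound, use Theorem~\ref{th:main} with two of its messages. Let every $N_t$ be the least power of $16$ that is at least $3\lambda+1$. Then \eqref{eq:main} is at most $2DT2^{-3\lambda-1}\le2^{-\lambda}$.

The other two upper bounds are known \cite{WC,Lai}, and we check them in our model. Let $K_0,K_1$ be independent uniform strings of $k=\lceil2\lambda\rceil+2$ bits. Alice authenticates the bit $m$ by sending $m$ and $K_m$. If she uses the public channel and a fresh pair in every slot, the failure probability is at most $T2^{-k}$. This gives $O(T\lambda)$.

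If $C_s>0$, she keeps one pair and sends $K_m$ with a strongly secure wiretap code \cite{Csiszar}. For a fixed finite message set and any $\xi>0$, a long enough code has maximal error at most $\xi$, and Oscar's output laws for any two messages are within total variation $\xi$. Up to an error $2T\xi$, we may therefore assume that Bob decodes genuine tags correctly and that Oscar's channel outputs are independent of the key. A failure then requires that $K_0=K_1$ or that an injected word decodes to $K_0$ or $K_1$. Until one of these events occurs, Oscar's view can be simulated without the key. So the failure probability is at most $(2T+1)2^{-k}+2T\xi$, which is below $2^{-\lambda}$ for small $\xi$.
\end{IEEEproof}

Taking $D=T$ explains the role of secrecy in \cite{Lai,CJQ,Chen17}. If Bob must be able to verify each packet without any earlier one, then only $C_s>0$ removes the factor $T$. When $C_s=0$, both Bob's memory and the limit on outages are unavoidable.

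\subsection{Efficiency}
\begin{corollary}\label{cor:eff}
Assume independent noise, (C1) and (C2).
\begin{itemize}
\item[(a)] For every $D$ and $0<\varepsilon<1/2$, a key of $O(D\log(D/\varepsilon))$ bits authenticates an infinite stream with window $D$ and total failure probability at most $\varepsilon$ against standard adversaries. Tag $t$ has length $O(D\log((t+D)/\varepsilon))$.
\item[(b)] For fixed $D$ and arbitrarily large $n$, a key of $O(n)$ bits and tags of length at most $n$ authenticate $2^{\Omega(n)}$ messages at authentication rate $\Omega(\log n)$. The failure probability is $2^{-\Omega(n)}$, even with $2^{\Omega(n)}$ packets per slot and $\Omega(n)$ cuts per packet. Here the constants also depend on $D$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
For (a), let $N_t$ be the least power of $16$ with $2^{N_t}\ge4Dt^2/\varepsilon$. Then \eqref{eq:main} is at most $\sum_t\varepsilon/(2t^2)<\varepsilon$. For (b), take $N_t=N$ and $T=Q_t=2^{N/4}$. Then $n=\Theta(N)$, and \eqref{eq:main} is at most $2D2^{-N/2}$.
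\end{IEEEproof}

Combining part (a) with Lemma~\ref{lem:sep} and Theorem~\ref{th:conv}(a) answers the question in the introduction.

\begin{corollary}\label{cor:iff}
Consider finite channels with independent noise. With noiseless injection, unlimited key reuse is possible if and only if $W_1$ is not a degraded version of $W_2$. For a general $W_3$, if (C1) holds, it is possible if and only if $W_1$ is not simulable.
\end{corollary}

In Corollary~\ref{cor:eff}(b) the tag is asymptotically negligible beside the message. If the public string is itself carried over $W_1$ by a channel code, the authenticated throughput therefore approaches the Shannon capacity of $W_1$. When $C_s>0$, the protocol of \cite{Chen17} can reach a much larger authentication rate than ours.

The computation in a slot consists of linear encoding, applying permutations, and sampling or testing links of constant size. Given the public permutations and generator matrix, it takes polynomial time. The constants in our proof are large, and we make no claim of practical performance.

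\section{Authentication over Binary and Gaussian Channels}\label{sec:examples}
\subsection{Binary Channels}
Let $W_1$ be binary symmetric with crossover probability $p\in(0,1/2)$, and let $W_2$ be a binary erasure channel with erasure probability $e$. Then $W_1$ is degraded if and only if $e\le2p$, and $C_s=0$ if and only if $e\le4p(1-p)$ \cite{Nair}. The middle regime of Theorem~\ref{th:key} is thus
\[2p<e\le4p(1-p).\]
For $p=0.1$, protocols based on secure channel codes need $e>0.36$, while the exact condition for unlimited key reuse is $e>0.2$.

The gain is larger when Oscar's transmissions are also noisy.

\begin{corollary}
Let $W_1,W_2,W_3$ be binary symmetric with independent noise and crossover probabilities $p_1<1/2$, $0<p_2\le1/2$ and $p_3\le1/2$. Unlimited key reuse is possible if and only if
\[(1-2p_2)(1-2p_3)<1-2p_1.\]
\end{corollary}
\begin{IEEEproof}
Condition (C1) holds. The rows of $W_2RW_3$ are at total variation distance at most $(1-2p_2)(1-2p_3)$, while those of $W_1$ are at distance $1-2p_1$. So the inequality rules out simulation. If it fails, a binary symmetric $R$ simulates $W_1$. Apply Corollary~\ref{cor:iff}.
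\end{IEEEproof}

\subsection{Gaussian Channels}\label{sec:gauss}
Gaussian channels were left for future work in \cite{Chen17}. Let $W_i$ add independent centered Gaussian noise of variance $\sigma_i^2$, where $\sigma_1,\sigma_2>0$ and $\sigma_3\ge0$. Alice's inputs have magnitude at most $\alpha$, for any fixed $\alpha>0$. Oscar has no power limit, and he removes Alice's signal wherever he transmits.

\begin{theorem}\label{th:gauss}
These channels allow unlimited key reuse if and only if $\sigma_2^2+\sigma_3^2>\sigma_1^2$. In that case Theorem~\ref{th:main} and Corollary~\ref{cor:eff} hold with inputs $\pm\alpha$.
\end{theorem}
\begin{IEEEproof}
If $\sigma_2^2+\sigma_3^2\le\sigma_1^2$, Oscar simulates $W_1$ by adding Gaussian noise. The proof of Theorem~\ref{th:conv}(a) applies unchanged, so no finite key suffices.

Suppose that the inequality holds. The inputs $x_\pm=\pm\alpha$ satisfy (C1). For (C2), note that lowering $\sigma_3$ only helps Oscar, who can add noise himself. We may thus assume that $v=\sigma_1^2-\sigma_3^2$ lies in $(0,\sigma_2^2)$. Let $X$ be uniform on $\{\pm\alpha\}$, and let $G_v$ denote independent centered Gaussian noise of variance $v$. Then
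\begin{multline*}
\E[\sgn(X)\sgn(X+G_v)]\\
>\E[\sgn(X)\sgn(X+G_{\sigma_2^2})]=\delta.
\end{multline*}
Approximate $\sgn$ by a square wave of long period, and then by a Fej\'er mean of that wave. By dominated convergence, this gives a real trigonometric polynomial $h$ with $|h|\le1$ and
\[\E[\sgn(X)h(X+G_v)]>\delta.\]
Multiply the coefficient of each frequency $\nu$ in $h$ by $e^{\nu^2\sigma_3^2/2}$. The result is a bounded function $f$ with $\E f(s+G_{\sigma_3^2})=h(s)$ for every real $s$.

Take $g(x,y)=\sgn(x)f(y)$. The genuine score is $\E[\sgn(X)h(X+G_v)]>\delta$. If Oscar computes $S$ from $Z$, his score is
\[\E[\sgn(X)h(S)]\le\E\bigl|\E[\sgn(X)\mid Z]\bigr|=\delta.\]
So (C2) holds.
\end{IEEEproof}

If the noise arises in Bob's own receiver, then $\sigma_3=\sigma_1$ and the condition becomes $\sigma_2>0$. A short key then protects an infinite stream even if Oscar hears Alice far better than Bob does.

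\section{Conclusion}\label{sec:conclusion}
For finite wiretap channels with independent noise and noiseless replacement of whole tags, we have shown that stateful parties can reuse a key indefinitely exactly when the main channel is not degraded. Positive secrecy capacity is needed only for recovery from arbitrarily long outages. Between the two thresholds, the optimal key length is proportional to the outage window. The same construction gives exact thresholds for binary symmetric and Gaussian channels with noisy injection.

We have not determined the threshold when the noises of Bob and Oscar are correlated, or when Oscar may switch between passing and overwriting at every symbol. The lower bounds of Theorem~\ref{th:conv} remain valid in both settings, but our construction does not cover them.

\begin{thebibliography}{99}
\bibitem{Simmons} G. J. Simmons, ``Authentication theory/coding theory,'' in \emph{Proc. CRYPTO}, 1984.
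\bibitem{Maurer00} U. M. Maurer, ``Authentication theory and hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\bibitem{Lai} L. Lai, H. El Gamal, and H. V. Poor, ``Authentication over noisy channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{Chen17} D. Chen, N. Zhang, N. Cheng, K. Zhang, K. Yang, Z. Qin, and X. Shen, ``Multi-message authentication over noisy channel with secure channel codes,'' arXiv:1708.02888, 2017.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{Wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, 1975.
\bibitem{Maurer93} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
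\bibitem{IKLS} Y. Ishai, A. Korb, P. Lou, and A. Sahai, ``Beyond the Csisz\'ar-K\"orner bound: Best-possible wiretap coding via obfuscation,'' in \emph{Proc. CRYPTO}, 2022.
\bibitem{CJQ} D. Chen, S. Jiang, and Z. Qin, ``Message authentication code over a wiretap channel,'' arXiv:1310.3902, 2013.
\bibitem{Graves} E. Graves, J. Perazzone, P. Yu, and R. Blum, ``Secret key authentication capacity region, Part II: Typical authentication rate,'' arXiv:2001.01667, 2020.
\bibitem{Jiang} S. Jiang, ``On the optimality of keyless authentication in a noisy model,'' arXiv:1409.1657, 2014.
\bibitem{TuLai} W. Tu and L. Lai, ``Keyless authentication and authenticated capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{Ostrev} D. Ostrev, ``Composable, unconditionally secure message authentication without any secret key,'' arXiv:1804.01797, 2018.
\bibitem{AWGN} E. Graves, A. Beemer, J. Kliewer, O. Kosut, and P. Yu, ``Keyless authentication for AWGN channels,'' arXiv:2111.06386, 2021.
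\bibitem{MW} U. Maurer and S. Wolf, ``Secret-key agreement over unauthenticated public channels, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{GR} R. Gennaro and P. Rohatgi, ``How to sign digital streams,'' in \emph{Proc. CRYPTO}, 1997.
\bibitem{GM} P. Golle and N. Modadugu, ``Authenticating streamed data in the presence of random packet loss,'' in \emph{Proc. NDSS}, 2001.
\bibitem{SV} A. Sahai and S. Vadhan, ``A complete problem for statistical zero knowledge,'' \emph{J. ACM}, vol. 50, 2003.
\bibitem{SS} M. Sipser and D. A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{GW} O. Goldreich and A. Wigderson, ``Good permutation codes based on the shuffle-exchange network,'' \emph{Israel J. Math.}, vol. 256, 2023.
\bibitem{GHK} E. Goldenberg, M. Habib, and Karthik C. S., ``Explicit good codes approaching distance 1 in Ulam metric,'' arXiv:2401.17235, 2024.
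\bibitem{WC} M. N. Wegman and J. L. Carter, ``New hash functions and their use in authentication and set equality,'' \emph{J. Comput. Syst. Sci.}, vol. 22, 1981.
\bibitem{Csiszar} I. Csisz\'ar, ``Almost independence and secrecy capacity,'' \emph{Probl. Inf. Transm.}, vol. 32, 1996.
\bibitem{Nair} C. Nair, ``Capacity regions of two new classes of two-receiver broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\end{thebibliography}

\end{document}
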